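\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PSpace}{\mathbf{PSpace}}
\newcommand{\ExpTime}{\mathbf{ExpTime}}
\newcommand{\ExpSpace}{\mathbf{ExpSpace}}
\newcommand{\bsigma}{\bar\sigma}
\newcommand{\bc}{\bar c}
\newcommand{\bz}{\bar z}
\newcommand{\Pay}{\mathsf{Pay}}
\newcommand{\Ann}{\mathsf{Ann}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\f}[1]{\mathsf{#1}}

\title{Subgame Perfection Costs One Exponential\\ in Pushdown Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
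In multiplayer turn-based parity games on finite graphs, the constrained
existence problem is $\NP$-complete both for pure Nash equilibria (NEs) and for
pure subgame-perfect equilibria (SPEs). We determine its complexity on graphs
generated by a counter or a stack, where the two notions separate.
When the number of players is part of the input, the SPE problem is
$\ExpTime$-complete on hierarchical games, $\ExpSpace$-complete on one-counter
games, $2$-$\ExpTime$-complete on pushdown games, and
$(k+1)$-$\ExpTime$-complete on pushdown games of each fixed order $k$.
The NE problem has the complexity of zero-sum games on each of these classes,
and so does the SPE problem for any fixed number $p\geq2$ of players.
On one-counter games and on pushdown games of every order, SPEs are therefore
harder than NEs without any complexity-theoretic assumption.
The lower bounds hold for B\"uchi and for coB\"uchi objectives and, at order $1$,
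for a single control state. They all come from one construction, which uses the
set of equilibrium payoffs of a subgame as a random-access memory with
exponentially many cells.
\end{abstract}

\section{Introduction}

A strategy profile is a \emph{Nash equilibrium} (NE) when no player gains by
being the only one to abandon it. In a game that unfolds over time, such a
profile may be held together by punishments that nobody would be willing to
carry out. \emph{Subgame-perfect equilibria} (SPEs) exclude them by imposing the
equilibrium condition after every history. What does this stronger notion cost
algorithmically?

For parity games on finite graphs, Brice, Raskin and van den
Bogaard~\cite{BRV22} showed that it does not change the complexity class.
Deciding whether some SPE has its payoffs between two given thresholds is
$\NP$-complete, as it is for NEs~\cite{Umm08}. Their proof rests on a
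compression. There may be exponentially many SPE payoff vectors from a vertex,
but they are all determined by a labelling $\lambda^*$ with one bit per vertex,
the least fixed point of the \emph{negotiation function}.

Systems with procedure calls, counters or recursion are not given as explicit
finite graphs. They are modelled by hierarchical, one-counter, pushdown and
higher-order pushdown graphs, on which the complexity of zero-sum parity games is
well understood. We settle the complexity of NEs and SPEs on all these models.
NEs stay at the level of zero-sum games, whereas SPEs do not.

\paragraph*{Main contributions}
The table gives the complexity of constrained existence, for pure strategies and
parity objectives. Every entry is a completeness result
(Theorems~\ref{thm:easy} and~\ref{thm:main}). Unless it is said to be fixed, the
number $p$ of players is part of the input.

\begin{center}
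\begin{tabular}{|l|c|c|c|}
\hline
 & Zero-sum (known) & NE; SPE with fixed $p\geq2$ & SPE\\
\hline
Hierarchical & $\PSpace$ & $\PSpace$ & $\ExpTime$\\
One-counter & $\PSpace$ & $\PSpace$ & $\ExpSpace$\\
Pushdown & $\ExpTime$ & $\ExpTime$ & $2$-$\ExpTime$\\
Order $k$ & $k$-$\ExpTime$ & $k$-$\ExpTime$ & $(k+1)$-$\ExpTime$\\
\hline
\end{tabular}
\end{center}

Subgame perfection thus costs as much as one more order of recursion. In the
last three rows, the time and space hierarchy theorems make the separation from
NEs unconditional. The last column also holds for the verification of LTL
properties of SPEs.

The core of the paper is the construction behind the lower bounds
(Theorem~\ref{thm:modules}). We encode a memory with $2^N$ cells as a \emph{set}
of equilibrium payoff vectors for $4N+4$ players, with one vector per cell. For
each memory instruction we build a finite graph with $O(N^2)$ vertices. When it
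is placed in front of a subgame whose equilibria encode a memory, the equilibria
of the resulting game encode the updated memory. A single play has a single
payoff vector, and so carries at most one cell. Cells nevertheless interact,
because the existence of one equilibrium can make credible the threat that
sustains another.

The upper bounds come from a reduction to one zero-sum parity game, valid on
finite and infinite graphs (Theorem~\ref{thm:ann}). For pushdown games of size
$n$ with a fixed number of colors, it gives the running time
$2^{2^{O(p)}n^{O(1)}}$, and we prove that $O(p)$ cannot be replaced by $o(p)$
(Theorem~\ref{thm:players}). On finite graphs, it lowers the doubly exponential
dependence on the parameters in~\cite[Theorem~4]{BRV22} to a single exponential
(Theorem~\ref{thm:finite}).

\paragraph*{Related works}
Ummels~\cite{Umm06} and Gr\"adel and Ummels~\cite{GU08} proved that SPEs exist in
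parity games, and decided constrained existence on finite graphs with tree
automata. The negotiation function was introduced in~\cite{BRV21}, after an
iterative characterization by Flesch and Predtetchinski~\cite{FP17}. Brice's
thesis~\cite{Bri26} collects its applications. Since a profile can be checked to
be an SPE by a tree automaton on the unfolding of the game, decidability on
pushdown graphs follows from standard arguments. We know of no earlier tight
bounds on the classes studied here. Fragments of strategy logic over pushdown
systems are studied in~\cite{CSW16}.

Our upper bounds use a variant of the Prover--Challenger game of
Meunier~\cite{Meu16}. Bruy\`ere, Grandmont, Meunier and Raskin~\cite{BGMR26}
recently extended that game, with an Emerson--Lei condition, to finite graphs
with preferences given by automata. When the number of payoffs per player is
fixed, they obtain $\ExpTime$-completeness for SPEs and $\PSpace$-completeness
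for NEs. That gap is conditional, and it relies on the memory of the automata,
whereas our objectives are prefix-independent. Our variant of the game has a
parity condition with few priorities, so that known results on zero-sum games
apply to it directly.

Sets of equilibrium payoffs are computed by a fixed point in~\cite{BBGR18}, for
weak SPEs. The device of forcing a player to win by offering them an escape to a
sink comes from the $\NP$-hardness proofs of~\cite{Umm08,GU08,BRV22}. The cycle
that we use to write a cell is modelled on the game $G_\varphi$ of~\cite{BRV22}.

\paragraph*{Structure of the paper}
Section~\ref{sec:background} defines the games and problems.
Section~\ref{sec:nego} characterizes SPEs on arbitrary graphs.
Section~\ref{sec:algo} derives the upper bounds, and Section~\ref{sec:lower}
proves the lower bounds. Two routine proofs are in the appendix.

\section{Background}\label{sec:background}

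\begin{defi}[Parity game]
A \emph{parity game} $G$ consists of a set $\Pi=\{1,\dots,p\}$ of players, a
finite or countable directed graph $(V,E)$ in which every vertex has a successor,
an \emph{owner} in $\Pi$ for each vertex, and color functions
$\kappa_i:V\to\{0,\dots,m-1\}$ for $i\in\Pi$. We always take $m$ even.

A \emph{play} is an infinite path and a \emph{history} is a nonempty finite path.
The \emph{type} of a play $\rho$ is the tuple $\bc$ in which $c_i$ is the least
color that occurs infinitely often in $\kappa_i(\rho_0)\kappa_i(\rho_1)\cdots$.
Player $i$ \emph{wins} $\rho$, with payoff $1$, if $c_i$ is even. Otherwise $i$
\emph{loses}, with payoff $0$. The game is a \emph{B\"uchi game} if all colors are
in $\{0,1\}$, and a \emph{coB\"uchi game} if they are all in $\{1,2\}$.
\end{defi}

\begin{defi}[NE, SPE]
Fix an initial vertex. A \emph{strategy} of player $i$ maps each history that ends
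in a vertex of $i$ to a successor of that vertex. A \emph{profile} $\bsigma$
contains one strategy per player and determines a play, its \emph{outcome}. We
write $\bsigma_{-i}$ for the strategies of the players other than $i$.

The profile is an \emph{NE} if each player $i$ who loses the outcome loses every
play compatible with $\bsigma_{-i}$. It is an \emph{SPE} if the profile that it
induces after each history is an NE from the last vertex of that history.
\end{defi}

This is the usual definition, since payoffs do not depend on finite prefixes. We
attribute to a profile the type, payoffs and winners of its outcome.

\begin{thm}[\cite{Umm06,GU08}]\label{thm:exist}
From every vertex of a parity game, finite or not, there is an SPE.
\end{thm}

\begin{defi}[Stack]
Let $\Gamma$ be a finite alphabet. An order-$0$ stack is a symbol of $\Gamma$. An
order-$k$ stack is a nonempty finite sequence of order-$(k-1)$ stacks. The
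operation $\f{rew}_\gamma$ replaces the top symbol by $\gamma$. For
$1\leq l\leq k$, the operation $\f{push}_l$ duplicates the top element of the
topmost order-$l$ stack. The operation $\f{pop}_l$ deletes that element, and is
undefined if it is the only one.
\end{defi}

\begin{defi}[Pushdown game]
An \emph{order-$k$ pushdown game} is given by a finite set of control states, an
alphabet $\Gamma$, an initial configuration, and finitely many rules
$(q,\gamma)\to(q',o)$, where $o$ is a finite sequence of operations. A
\emph{configuration} $(q,\alpha)$ consists of a control state and an order-$k$
stack. Its \emph{head} is $(q,\gamma)$, where $\gamma$ is the top symbol of
$\alpha$. It has an edge to $(q',o(\alpha))$ for each rule $(q,\gamma)\to(q',o)$
such that $o(\alpha)$ is defined. Owners and colors are specified for each head.
The vertices are the reachable configurations, and we only consider games in which
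each of them has a successor.

A \emph{pushdown game} has order $1$. It is:
\begin{itemize}
\item \emph{stateless} if it has one control state;
\item a \emph{one-counter game} if $\Gamma$ consists of a bottom marker, which the
rules keep exactly at the bottom, and one other symbol;
\item \emph{hierarchical} if $\Gamma$ is partitioned into sets
$\Gamma_1,\Gamma_2,\dots$ and the rules keep a symbol of $\Gamma_l$ at height $l$.
\end{itemize}
\end{defi}

Hierarchical games model procedure calls without recursion. Up to polynomial
translations, they are the hierarchical game graphs of~\cite{GL11,AKM12}. We write
$n$ for the size of the description of a game, with colors in unary. The order $k$
is always fixed.

\begin{pb}[Constrained existence]
Given a game and $\bar x,\bar y\in\{0,1\}^\Pi$, is there an SPE (respectively, an
NE) from the initial vertex whose payoff vector $\bz$ satisfies
$\bar x\leq\bz\leq\bar y$?
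\end{pb}

\begin{pb}[SPE-verification]
Given a game and an LTL formula whose atoms are heads, is there an SPE from the
initial vertex whose outcome satisfies the formula?
\end{pb}

A \emph{zero-sum} parity game has two players and one color function, whose values
we call \emph{priorities}. The first player wins if the least priority seen
infinitely often is even. In such games we allow dead ends, which are lost by their
owner. They can be removed by giving every vertex an edge to a sink lost by its
owner.

\begin{thm}\label{thm:zs}
Deciding the winner of a zero-sum parity game is $\PSpace$-complete on hierarchical
games~\cite{GL11,AKM12} and on one-counter games~\cite{Ser06,JS07}. It is
$k$-$\ExpTime$-complete on order-$k$ pushdown games~\cite{Wal01,Cac03,CW07}.
\end{thm}

\section{Negotiation on infinite graphs}\label{sec:nego}

\subsection{Equilibrium payoffs and the requirement $\lambda^*$}

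Let $\Pay(v)$ be the set of payoff vectors of the SPEs from $v$. It is nonempty by
Theorem~\ref{thm:exist}. If player $i$ owns $v$, let
\[
\lambda^*(v)=\max_{vw\in E}\ \min_{\bz\in\Pay(w)} z_i .
\]
The next lemma is set-valued backward induction. It shows in particular that
$\lambda^*(v)$ is the least payoff of $i$ in an SPE from $v$. On finite graphs,
$\lambda^*$ is therefore the labelling of the same name in~\cite{BRV22}.

\begin{lm}\label{lm:glue}
If player $i$ owns $v$, then
$\Pay(v)=\{\bz\in\bigcup_{vw\in E}\Pay(w)\mid z_i\geq\lambda^*(v)\}$.
\end{lm}

\begin{proof}
An SPE from $v$ induces an SPE from each successor, and has the same payoff vector
as one of them. Player $i$ can move to any successor, and so gets at least
$\lambda^*(v)$.

Conversely, let $vw\in E$ and $\bz\in\Pay(w)$ with $z_i\geq\lambda^*(v)$. Let $i$
move to $w$, and continue with an SPE of payoff $\bz$. After a first move to
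$w'\neq w$, continue with an SPE from $w'$ that is worst for $i$. This profile is an
NE after every first move. At $v$, a deviation that keeps the first move therefore
gains nothing. A deviation that changes it is made by $i$, and yields at most
$\lambda^*(v)\leq z_i$.
\end{proof}

\subsection{The announcement game}

On an infinite graph, $\lambda^*$ cannot be guessed vertex by vertex. We use instead
one zero-sum game, in the manner of~\cite{Meu16,BGMR26}, in which \emph{Prover}
builds a profile move by move and \emph{Challenger} tries deviations.

\begin{defi}[Announcement game]
Each round of the game $\Ann(G)$ starts in a position $(v,\bc,i,d,r)$. Here $v$ is
a vertex of $G$, the tuple $\bc$ is the \emph{announced type}, $i$ is the last
player who deviated, $d$ is the least color of $i$ seen since then, and $r\in\Pi$ is
a pointer.

Let $j$ be the owner of $v$ and let $d'=\min(d,\kappa_i(v))$. Prover proposes a
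successor $w$ of $v$. Challenger then has two options.
\begin{itemize}
\item He \emph{accepts}. The next position is $(w,\bc,i,d',r')$, where $r'$ is the
next player in cyclic order if $\kappa_r(v)=c_r$, and $r'=r$ otherwise. The round
has priority $m+1$ if $\kappa_l(v)<c_l$ for some player $l$. Failing that, it has
priority $m+2$ if $\kappa_r(v)=c_r$, and $m+3$ otherwise.
\item He \emph{deviates}, on behalf of $j$, to a successor $w'$ of $v$, possibly
$w$ itself. Prover announces a type $\bc'$, in which $c'_j$ must be odd if $c_j$
is odd. The next position is $(w',\bc',j,m-1,r)$. The round has priority $d'+1$ if
$j=i$ and $c_j$ is odd, and priority $0$ otherwise.
\end{itemize}
Prover wins if the least priority seen infinitely often is even.
\end{defi}

\begin{thm}\label{thm:ann}
A parity game $G$ has an SPE of type $\bc$ from $v_0$ if and only if Prover wins
$\Ann(G)$ from $(v_0,\bc,1,m-1,1)$.
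\end{thm}

\begin{proof}
A play of $\Ann(G)$ traces a play $\rho$ of $G$. We first describe its winner.
\begin{enumerate}
\item[(a)] Suppose that there are finitely many deviations. Prover wins exactly when
colors below the announced ones occur finitely often and the pointer advances
infinitely often. This means that the last announcement is the type of $\rho$.
\item[(b)] Suppose that there are infinitely many deviations, and that almost all of
them are made on behalf of one player $j$ while $c_j$ is odd. They cut a suffix of
$\rho$ into segments. Each segment ends with a round whose priority is $1$ plus the
least color of $j$ on the segment. These priorities are at most $m$, so accepted
rounds do not matter. Prover wins exactly when $j$ loses $\rho$.
\item[(c)] In the remaining case, priority $0$ occurs infinitely often and Prover
wins.
\end{enumerate}

Let $\bsigma$ be an SPE of type $\bc$. Prover proposes the moves of $\bsigma$. After
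each deviation, she announces the type of the outcome of $\bsigma$ from the current
history. The current announcement is then always the type of that outcome. The
announcements are legal, because in an SPE a losing player cannot win by changing
one move. She wins in cases (a) and (c). In case (b), there is a prefix of $\rho$
from which $j$ loses the outcome of $\bsigma$, and after which $\rho$ is compatible
with $\bsigma_{-j}$. Hence $j$ loses $\rho$, and she wins again.

Conversely, fix a winning strategy of Prover. A history $h$ of $G$ from $v_0$
determines a sequence of rounds against it: Challenger accepts when the proposal is
the next vertex of $h$, and deviates to that vertex otherwise. Let $\bc(h)$ be the
announcement after these rounds, and let $\bsigma(h)$ be Prover's next proposal. By
(a), the outcome of $\bsigma$ from $h$ has type $\bc(h)$. In particular, $\bsigma$
has type $\bc$.

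Suppose that $c_j(h)$ is odd, and let $\rho$ extend $h$ and be compatible with
$\bsigma_{-j}$ after $h$. All deviations after $h$ are on behalf of $j$, so the
$j$th component of the announcement stays odd. We are in case (a) or (b), and in
both $j$ loses $\rho$. Thus $\bsigma$ is an SPE.
\end{proof}

\section{Algorithms}\label{sec:algo}

\subsection{Upper bounds}

\begin{lm}\label{lm:product}
On hierarchical, one-counter and order-$k$ pushdown games, SPE constrained existence
reduces in time $m^{O(p)}n^{O(1)}$ to one zero-sum parity game of the same class,
with the same stack alphabet and $m+4$ priorities. The same holds for
SPE-verification of a formula $\varphi$, with an additional factor
$2^{O(|\varphi|)}$.
\end{lm}

\begin{proof}
Prover first chooses a type that meets the thresholds, and then plays $\Ann(G)$,
with $(\bc,i,d,r)$ stored in the control state. She proposes a successor by naming a
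rule of $G$. If Challenger accepts, she must apply it, and she loses if it is not
applicable. He deviates by applying a rule himself. The priority of a round is
placed on an intermediate control state, and all other control states have priority
$m+3$. The stack undergoes only the operations of the rules of $G$, so the class is
preserved. Correctness is Theorem~\ref{thm:ann}.

For SPE-verification, take a complete nondeterministic B\"uchi automaton for
$\varphi$ with $2^{O(|\varphi|)}$ states~\cite{VW94}. The initial type is now
unconstrained. Until the first deviation, Prover also builds a run of the automaton
on the play. The pointer gets one more value, from which it advances if the run is
in an accepting state or if a deviation has already occurred. This changes the
winner only on plays without deviation, where the run must now be accepting as well.
Such a play traces the outcome of the profile, so the proof of
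Theorem~\ref{thm:ann} applies.
\end{proof}

\begin{lm}\label{lm:upper}
SPE constrained existence and SPE-verification are in $\ExpTime$ on hierarchical
games, in $\ExpSpace$ on one-counter games, and in $(k+1)$-$\ExpTime$ on order-$k$
pushdown games.
\end{lm}

\begin{proof}
The game of Lemma~\ref{lm:product} has exponential size, so Theorem~\ref{thm:zs}
gives the last two bounds. In the hierarchical case, stacks have height at most $n$.
The game then has $K=2^{n^{O(1)}}$ configurations, and can be solved explicitly in
time $K^{O(m)}$.
\end{proof}

An NE needs only one announcement, which does not have to be stored in the control
state.

\begin{lm}[App.~\ref{app:nash}]\label{lm:nash}
On each of these classes, deciding whether there is an NE of a given type reduces in
polynomial time to one zero-sum parity game of the same class.
\end{lm}

\begin{thm}\label{thm:easy}
NE constrained existence is $\PSpace$-complete on hierarchical and on one-counter
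games, and $k$-$\ExpTime$-complete on order-$k$ pushdown games. The same holds for
SPE constrained existence with any fixed number $p\geq2$ of players.
\end{thm}

\begin{proof}
For NEs, enumerate the at most $m^p$ types that meet the thresholds, and apply
Lemma~\ref{lm:nash} and Theorem~\ref{thm:zs} to each. For SPEs with $p$ fixed, the
reduction of Lemma~\ref{lm:product} is polynomial.

For hardness, regard a zero-sum game without dead ends as a game with two
complementary objectives, adding idle players if needed. If the first player wins
some NE, then her strategy in it is winning. If she has a winning strategy, then she
wins every NE, including the SPE given by Theorem~\ref{thm:exist}.
\end{proof}

\subsection{Fixed-parameter tractability on finite graphs}

\begin{thm}\label{thm:finite}
On explicit finite graphs, SPE constrained existence can be solved in time
$2^{O(m+p\log m)}n^{O(1)}$, and also in time $(m^pn)^{O(\log m)}$. For fixed
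$p\geq2$, it is polynomial-time equivalent to solving zero-sum parity games.
\end{thm}

\begin{proof}
The game $\Ann(G)$ has $K=m^{O(p)}n^{O(1)}$ vertices and $D=m+4$ priorities.
By~\cite{CJKLS17}, it can be solved in time $K^{O(\log D)}$, and in polynomial time
if $D<\log K$. By padding, the latter gives time $2^{O(D)}K^{O(1)}$ in all cases.
For fixed $p$, the number $K$ is polynomial, and the converse reduction is the one
in Theorem~\ref{thm:easy}.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

The exponential part of $\Ann(G)$ looks too weak to compute with. The announcement
never changes between deviations, and a deviation retains at most one bit of it. On
finite graphs, it can indeed be avoided~\cite{BRV22}. We show that it cannot be
avoided on our classes, by computing with the set of all announcements that Prover
can sustain.

\subsection{Programs}

\begin{defi}[Memory, instruction]
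A \emph{memory} of width $N\geq1$ is a pair $(x,t)$. The \emph{register} $x$ is in
$\{0,1\}^N$, and the \emph{tape} $t$ is a partial function from $\{0,1\}^N$ to
$\{0,1\}$. The initial memory is $(0^N,\emptyset)$. For $1\leq j\leq N$ and
$b\in\{0,1\}$, the \emph{instructions} are
\[
\f{skip},\qquad x_j=b\,?,\qquad x_j:=b,\qquad t[x]=b\,?,\qquad t[x]:=b .
\]
The first instruction and the assignments are always applicable, with the obvious
effect. A test is applicable if the tested bit is defined and equal to $b$, and
leaves the memory unchanged.
\end{defi}

\begin{defi}[Program]
A \emph{program} consists of a width $N$, written in unary, and a finite graph of
\emph{locations} whose edges are labelled by instructions. It has an initial
location $\ell_0$, and a final location $\ell_f$ with no outgoing edge. It is
\emph{deterministic} if at most one edge is applicable from each location and memory.

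In an \emph{alternating} program, some locations are \emph{universal}, and each of
them has exactly two outgoing edges, labelled $\f{skip}$. Such a program
\emph{accepts} if there is a finite computation tree from $\ell_0$ and the initial
memory, whose leaves are all at $\ell_f$, and which follows both edges at universal
nodes and one applicable edge at the other inner nodes. An alternating program may
have an \emph{auxiliary stack}. An edge from a non-universal location may then test
the top symbol of that stack, or apply an operation to it, instead of carrying an
instruction.
\end{defi}

\begin{lm}[App.~\ref{app:programs}]\label{lm:programs}
The following hold under polynomial-time reductions.
\begin{enumerate}
\item Deciding whether a deterministic program reaches $\ell_f$ in fewer than $2^N$
steps is $\ExpTime$-hard.
\item Deciding whether a deterministic program reaches $\ell_f$ is $\ExpSpace$-hard.
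\item Acceptance by alternating programs with an auxiliary stack of order $k-1$, or
with none if $k=1$, is $(k+1)$-$\ExpTime$-hard.
\end{enumerate}
\end{lm}

\subsection{Equilibrium payoffs as a memory}

Fix a width $N$. All our games have the same $4N+4$ players. The first is
\emph{Eve}, who has a constant even color and so wins every play. The second is
\emph{Adam}. The others are the \emph{tags}: for $1\leq j\leq N$ and $b\in\{0,1\}$,
there are a register tag $R_{j,b}$, an address tag $A_{j,b}$ and a data tag $D_b$.
Let $\Lambda$ be the set of all tags and $\f{Reg}$ the set of register tags.

Each game has a B\"uchi version and a coB\"uchi version. Colors that we do not specify
are $1$, except for Eve's. A \emph{sink} is a vertex whose only successor is itself.
In either version, we can color a sink so that any chosen set of players containing
Eve wins there. We write $\top$ for a sink won by everybody.

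\begin{defi}[Content]
The \emph{content} of a vertex $v$ is the family
\[
\Y(v)=\{W\subseteq\Lambda\mid
\text{some SPE from $v$ is lost by Adam and has $W$ as its set of winning tags}\}.
\]
\end{defi}

\begin{lm}\label{lm:rules}
Contents obey the following rules.
\begin{enumerate}
\item If Eve owns $v$, then $\Y(v)$ is the union of the contents of its successors.
\item If Adam owns $v$, then $\Y(v)$ is that union if all successors have nonempty
content, and is empty otherwise.
\item If a tag $\tau$ owns $v$, and the successors of $v$ are $w$ and $\top$, then
$\Y(v)=\{W\in\Y(w)\mid\tau\in W\}$.
\end{enumerate}
\end{lm}

\begin{proof}
Apply Lemma~\ref{lm:glue}. Eve always gets payoff $1$, so her vertices exclude
nothing. At a vertex of Adam, $\lambda^*$ is $0$ exactly when all successors have
nonempty content. In the third case, $\lambda^*(v)=1$ and $\Y(\top)=\emptyset$.
\end{proof}

\begin{defi}[Code of a memory]
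For $y\in\{0,1\}^N$ and $b\in\{0,1\}$, let
$\f{cell}(y,b)=\{A_{1,y_1},\dots,A_{N,y_N},D_b\}$. The \emph{code} of the memory
$(x,t)$ is the nonempty family
\[
\enc{x,t}=\bigl\{\{R_{j,x_j}\}\mid 1\leq j\leq N\bigr\}\ \cup\
\bigl\{\f{cell}(y,t(y))\mid y\in\operatorname{dom}t\bigr\}.
\]
\end{defi}

\begin{ex}
Let $N=2$, $x=10$ and $t=\{00\mapsto1,\ 10\mapsto0\}$. Then $\enc{x,t}$ has the four
members $\{R_{1,1}\}$, $\{R_{2,0}\}$, $\{A_{1,0},A_{2,0},D_1\}$ and
$\{A_{1,1},A_{2,0},D_0\}$.
\end{ex}

Let $\f{init}$ be a vertex of Eve with $N$ successors, the $j$th of which is a sink
won by Eve and $R_{j,0}$ only. Its content is the code of the initial memory.

\begin{defi}[Module]
A \emph{module} is a finite graph with an \emph{entry} and a distinct \emph{exit}.
The exit has no outgoing edge. Every other vertex has an owner, colors and at least
one successor. A \emph{copy} of the module in a game reproduces these other vertices
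with exactly their outgoing edges, and has some vertex of the game in place of the
exit. The module \emph{maps} $X$ to $X'$ if, for every copy in a game with the above
players, $\Y(\text{exit})=X$ implies $\Y(\text{entry})=X'$.
\end{defi}

Plays cross a module from the entry to the exit, so information travels in the
opposite direction.

\begin{thm}\label{thm:modules}
For each instruction $\iota$, one can build in polynomial time a module $M_\iota$
with $O(N^2)$ vertices, in a B\"uchi and in a coB\"uchi version, that maps:
\begin{itemize}
\item $\enc{x,t}$ to $\enc{x',t'}$, if $\iota$ is applicable to $(x,t)$ and yields
$(x',t')$;
\item $\enc{x,t}$ to $\emptyset$, if $\iota$ is not applicable to $(x,t)$;
\item $\emptyset$ to $\emptyset$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Basic modules.} We write $M(X)$ for the family to which $M$ maps $X$. The
following constructions are justified by Lemma~\ref{lm:rules}.
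\begin{itemize}
\item The module $\f{id}$ is a vertex of Eve with one edge, to the exit. It maps $X$
to $X$, and implements $\f{skip}$.
\item In $M\circ M'$, the exit of $M$ is identified with the entry of $M'$. This
module maps $X$ to $M(M'(X))$.
\item In $M\cup M'$, Eve chooses between the entries of $M$ and $M'$, which share
their exit. This module maps $X$ to $M(X)\cup M'(X)$.
\item For a tag $\tau$, the module $\f{keep}_\tau$ is a vertex of $\tau$ with edges to
the exit and to $\top$. For a nonempty set $S$ of tags, let
$\f{keep}_S=\bigcup_{\tau\in S}\f{keep}_\tau$. It maps $X$ to
$\{W\in X\mid W\cap S\neq\emptyset\}$.
\item In $\f{add}_\tau$, Adam chooses between the exit and a sink won by Eve and
$\tau$ only. This module maps each nonempty $X$ to $X\cup\{\{\tau\}\}$.
\item Suppose that $M(X)\subseteq X$ for all $X$. In $M?$, Adam chooses between the
exit and the entry of $M$, which has the same exit. This module maps $X$ to
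$X\cup M(X)=X$ if $M(X)\neq\emptyset$, and to $\emptyset$ otherwise.
\end{itemize}
Every module built in this way maps $\emptyset$ to $\emptyset$. Those built without
$\f{add}$ map each $X$ to a subfamily of $X$.

\medskip\noindent\emph{The register.} The instructions $x_j=b\,?$ and $x_j:=b$ are
implemented respectively by
\[
\f{test}_{j,b}=(\f{keep}_{R_{j,b}})?
\qquad\text{and}\qquad
\f{keep}_{\Lambda\setminus\{R_{j,1-b}\}}\circ\f{add}_{R_{j,b}}.
\]
Indeed, a member of $\enc{x,t}$ contains $R_{j,b}$ if and only if it is
$\{R_{j,x_j}\}$ and $x_j=b$. The second module adds $\{R_{j,b}\}$ to a code, and then
removes $\{R_{j,1-b}\}$ and nothing else.

\medskip\noindent\emph{Reading.} Define
\[
\f{same}_j=\bigcup_{b\in\{0,1\}}
 \bigl(\f{keep}_{\f{Reg}\cup\{A_{j,b}\}}\circ\f{test}_{j,b}\bigr),
\qquad
\f{diff}_j=\bigcup_{b\in\{0,1\}}
 \bigl(\f{keep}_{\f{Reg}\cup\{A_{j,1-b}\}}\circ\f{test}_{j,b}\bigr).
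\]
On $\enc{x,t}$, only the term $b=x_j$ of each union is nonempty. Both modules
therefore keep the register. The first restricts the tape to the addresses $y$ with
$y_j=x_j$, and the second to those with $y_j\neq x_j$. Hence
$\f{same}_1\circ\dots\circ\f{same}_N$ restricts the tape to the single address $x$.
The instruction $t[x]=b\,?$ is thus implemented by
\[
\bigl(\f{keep}_{D_b}\circ\f{same}_1\circ\dots\circ\f{same}_N\bigr)?.
\]

\medskip\noindent\emph{Writing.} The module $\f{erase}=\bigcup_j\f{diff}_j$ restricts
the tape to the addresses $y\neq x$. It remains to create the member
$\f{cell}(x,b)$, with a module that does not depend on $x$.

The module $\f{loop}_b$ has vertices $e_1,\dots,e_N$ of Eve, and vertices
$g_{j,\beta}$ of Adam for $1\leq j\leq N$ and $\beta\in\{0,1\}$. We call this part
the \emph{cycle}. The entry is $e_1$, and we set $e_{N+1}=e_1$. The successors of
$e_j$ are $g_{j,0}$ and $g_{j,1}$. The successors of $g_{j,\beta}$ are $e_{j+1}$ and
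the entry $f_{j,\beta}$ of a module $\f{keep}_{R_{j,\beta}}$, whose exit is the exit
of $\f{loop}_b$. On the cycle, the colors are as follows.
\begin{itemize}
\item In the B\"uchi version, $D_b$ has color $0$ everywhere, and $A_{j,\beta}$ has
color $0$ at $g_{j,\beta}$ only.
\item In the coB\"uchi version, $D_b$ has color $2$ everywhere, and $A_{j,\beta}$ has
color $2$ everywhere except at $g_{j,1-\beta}$.
\end{itemize}
In both versions, Adam loses every play that stays in the cycle. A play that stays in
the cycle and always uses the vertices $g_{j,x_j}$ has $\f{cell}(x,b)$ as its set of
winning tags.

If the exit has empty content, then by Lemma~\ref{lm:rules} so do all the
$f_{j,\beta}$, all the $g_{j,\beta}$, and $e_1$. Suppose now that the exit has content
$\enc{x,t}$. We claim that
\begin{equation}\label{eq:loop}
\{\f{cell}(x,b)\}\ \subseteq\ \Y(e_1)\ \subseteq\ \enc{x,t}\cup\{\f{cell}(x,b)\}.
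\end{equation}
We have $\Y(f_{j,x_j})=\{\{R_{j,x_j}\}\}$ and $\Y(f_{j,1-x_j})=\emptyset$. By the rule
for Adam, $\Y(g_{j,1-x_j})=\emptyset$.

For the second inclusion, take an SPE from $e_1$ that Adam loses, and let $W$ be its
set of winning tags. By subgame perfection, $W$ belongs to the content of every vertex
of the outcome. The outcome therefore avoids all the $g_{j,1-x_j}$. If it leaves the
cycle, it does so through some $f_{j,x_j}$, and $W=\{R_{j,x_j}\}\in\enc{x,t}$.
Otherwise $W=\f{cell}(x,b)$.

For the first inclusion, consider the following profile. As long as the play has not
left the cycle, Eve moves from $e_j$ to $g_{j,x_j}$, while Adam moves from
$g_{j,x_j}$ to $e_{j+1}$ and from $g_{j,1-x_j}$ to $f_{j,1-x_j}$. When the play leaves
through $f_{j,x_j}$, the players switch to an SPE from there that Adam loses. When it
leaves through $f_{j,1-x_j}$, they switch to any SPE from there. One exists by
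Theorem~\ref{thm:exist}, and Adam wins it because the content is empty.

We only have to check the histories that have not left the cycle, and Eve never gains.
From $g_{j,1-x_j}$, Adam wins. No tag gains there either, since Adam's next move starts
an SPE. From $e_j$ or $g_{j,x_j}$, no tag can affect the play. If Adam deviates, then
either the play stays in the cycle, or it leaves through some $f_{l,x_l}$, where the
others follow an SPE that he loses. He loses in both cases. The profile is thus an SPE,
and its outcome proves the first inclusion of~\eqref{eq:loop}.

By~\eqref{eq:loop}, the module $\f{id}\cup\f{loop}_b$ maps $\enc{x,t}$ to
$\enc{x,t}\cup\{\f{cell}(x,b)\}$. Hence $(\f{id}\cup\f{loop}_b)\circ\f{erase}$
implements $t[x]:=b$, and it maps $\emptyset$ to $\emptyset$.

Finally, $\f{keep}_S$, $\f{same}_j$, $\f{diff}_j$ and $\f{loop}_b$ have $O(N)$ vertices
each, which gives the size bound.
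\end{proof}

\subsection{Hardness}

A counter or a stack is now needed only to chain many modules. In each reduction, the
thresholds ask for an SPE that Adam loses. The question is therefore whether the
initial vertex has nonempty content.

\begin{lm}\label{lm:counter}
For B\"uchi and for coB\"uchi objectives, SPE constrained existence is $\ExpSpace$-hard
on one-counter games and $\ExpTime$-hard on hierarchical games.
\end{lm}

\begin{proof}
Take a deterministic program. The control states of our one-counter game are the
locations and a state $\f{start}$, all owned by Eve, together with $\top$, the vertex
$\f{init}$ and its sinks. In addition, for each program edge from $\ell'$ to $\ell$
labelled $\iota$, there is a copy of $M_\iota$ whose exit is $\ell'$. Moves inside
modules, from $\f{init}$ and from sinks leave the counter unchanged. Writing $s$ for
the counter value, the other moves are these.
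\begin{itemize}
\item The initial vertex is $(\f{start},0)$. From $(\f{start},s)$, Eve moves to
$(\f{start},s+1)$ or to $(\ell_f,s)$. Adam has an even color at $\f{start}$.
\item From $(\ell,s)$ with $s>0$, Eve may choose a program edge that \emph{enters}
$\ell$, decrement the counter, and move to the entry of the module of that edge.
\item From $(\ell_0,0)$, she may move to $\f{init}$. From every $(\ell,s)$, she may
move to $\top$.
\end{itemize}

We claim that $\Y(\ell,s)=\enc{x,t}$ if the program is at $\ell$ with memory $(x,t)$
after exactly $s$ steps, and that $\Y(\ell,s)=\emptyset$ if it is elsewhere or has
stopped earlier. For $s=0$, this follows from the content of $\f{init}$. For $s>0$,
Lemma~\ref{lm:rules} gives
\[
\Y(\ell,s)=\bigcup_{\ell'\xrightarrow{\iota}\ell}M_\iota\bigl(\Y(\ell',s-1)\bigr).
\]
By induction and Theorem~\ref{thm:modules}, a term is nonempty exactly when the program
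can take its edge at step $s$, and it is then the code of the new memory. By
determinism, there is at most one such edge. This proves the claim.

Adam wins if the play stays at $\f{start}$ forever. The outcome of an SPE that he loses
therefore visits some $(\ell_f,s)$, which then has nonempty content. Conversely, the
rule for Eve gives $\Y(\ell_f,s)\subseteq\Y(\f{start},0)$ for all $s$. The initial
vertex thus has nonempty content if and only if the program reaches $\ell_f$.

For hierarchical games, store $s$ as $N$ bits above a bottom marker, with the least
significant bit on top and each bit indexed by its height. Eve begins by pushing $N$
bits of her choice, and moves to $\ell_f$. At each location, a deterministic routine
pops zeros until it finds a $1$ or the marker. In the first case it completes the
decrement, by writing $0$ and pushing ones. In the second case it has found that $s=0$.
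Eve then chooses as above. A vertex with a single successor has the content of that
successor, so the claim still holds for $s<2^N$. The initial vertex now has nonempty
content if and only if the program reaches $\ell_f$ in fewer than $2^N$ steps. Both
bounds follow from Lemma~\ref{lm:programs}.
\end{proof}

With a stack, Eve and Adam can choose the sequence of modules together.

\begin{lm}\label{lm:pushdown}
For B\"uchi and for coB\"uchi objectives, SPE constrained existence is
$(k+1)$-$\ExpTime$-hard on order-$k$ pushdown games. For $k=1$, this holds for
stateless games.
\end{lm}

\begin{proof}
\emph{Order $1$.} Take an alternating program. The stack symbols are the locations,
$\top$, the vertex $\f{init}$ with its sinks, and the non-exit vertices of the modules
$M_\iota$. Let $\f{in}_\iota$ be the entry of $M_\iota$. Adam owns the universal
locations, Eve owns the other ones, and Adam has an even color at every location. We
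write stacks with the top on the left, and rules as rewritings of the top symbol. The
initial stack is $\ell_0\,\f{init}$. The rules are:
\begin{itemize}
\item $\ell\to\ell'\,\f{in}_\iota$, for each program edge from $\ell$ to $\ell'$
labelled $\iota$;
\item $\ell\to\top$ for each non-universal $\ell\neq\ell_f$, and
$\ell_f\to\varepsilon$;
\item $u\to\varepsilon$, for each edge from a vertex $u$ of a module to its exit;
\item $u\to u'$, for each other edge $uu'$ in a module, from $\f{init}$, or from a sink.
\end{itemize}
We call \emph{first phase} the part of a play in which the top symbol is a location.

Let $\alpha=\f{in}_{\iota_s}\cdots\f{in}_{\iota_1}\f{init}$. The stacks $u\alpha$, where
$u$ ranges over the non-exit vertices of $M_\iota$, form a copy of $M_\iota$ with exit
$\alpha$. Induction on $s$ and Theorem~\ref{thm:modules} give the following.
\begin{itemize}
\item[$(*)$] If $\iota_1,\dots,\iota_s$ are applicable in this order from the initial
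memory, then $\Y(\alpha)$ is the code of the resulting memory. Otherwise $\Y(\alpha)$ is
empty.
\end{itemize}

Suppose that the program accepts. Each node of an accepting tree corresponds to a stack
$\ell\alpha$, where $\alpha$ lists the instructions on the branch that leads to it. At a
leaf, $\Y(\ell_f\alpha)=\Y(\alpha)$ is nonempty by $(*)$. By the first two rules of
Lemma~\ref{lm:rules}, nonemptiness propagates to the root.

Conversely, let $\bsigma$ be an SPE that Adam loses. He then loses every play compatible
with $\bsigma_{-\mathrm{Adam}}$. Consider the tree of first-phase histories compatible
with $\bsigma_{-\mathrm{Adam}}$. It has no infinite branch, since Adam would win it, so
it is finite by K\"onig's lemma. Eve never moves from it to $\top$, for the same reason.
Every leaf therefore ends in a stack $\ell_f\alpha$. From there, $\bsigma$ induces an SPE
that Adam loses, so $\Y(\alpha)\neq\emptyset$. By $(*)$, all the instructions on the
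branch were applicable. The tree is thus an accepting computation.

\medskip\noindent\emph{Order $k\geq2$.} The program now has an auxiliary stack of order
$k-1$ over an alphabet $\Gamma$. Let $\Delta$ be the alphabet used above. We use
order-$k$ stacks over $\Delta\times\Gamma$. Such a stack is a sequence
$\alpha_s\cdots\alpha_1$ of order-$(k-1)$ stacks. The $\Delta$-components of their top
symbols form a word, which plays the role of the previous stack. The auxiliary stack is
the projection of $\alpha_s$ on $\Gamma$.

A rule $\ell\to\ell'\,\f{in}_\iota$ rewrites the top $\Delta$-component to
$\f{in}_\iota$, applies $\f{push}_k$, and rewrites the top $\Delta$-component to $\ell'$.
This preserves the auxiliary stack. A rule $u\to u'$ rewrites the top $\Delta$-component,
and a rule $u\to\varepsilon$ applies $\f{pop}_k$.

To follow an edge to $\ell'$ that tests or modifies the auxiliary stack, Eve performs
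that test or operation on $\alpha_s$, and enters an intermediate control state that
remembers $\ell'$. From there, she rewrites the top $\Delta$-component to $\ell'$ and
returns to the main control state. The intermediate vertices count as part of the first
phase and are colored like locations. These moves do not touch
$\alpha_{s-1},\dots,\alpha_1$, and they are available exactly when the edge is
applicable. The rules $\ell\to\top$ ensure that there is no dead end.

After the first phase, the game depends only on the word over $\Delta$, so $(*)$ still
holds. The two implications are then proved as for order $1$, and
Lemma~\ref{lm:programs} concludes.
\end{proof}

\begin{thm}\label{thm:main}
When the number of players is part of the input, SPE constrained existence and
SPE-verification for parity objectives are:
\begin{itemize}
\item $\ExpTime$-complete on hierarchical games;
\item $\ExpSpace$-complete on one-counter games;
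\item $2$-$\ExpTime$-complete on pushdown games, even stateless ones;
\item $(k+1)$-$\ExpTime$-complete on order-$k$ pushdown games, for every fixed $k\geq1$.
\end{itemize}
All lower bounds hold for B\"uchi games and for coB\"uchi games.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lm:upper}, \ref{lm:counter} and~\ref{lm:pushdown}. For
SPE-verification, note that an LTL formula of polynomial size expresses that Adam loses.
\end{proof}

The construction uses only linearly many players, which locates the source of the extra
exponential.

\begin{thm}\label{thm:players}
On pushdown games with a fixed number of colors, SPE constrained existence can be solved
in time $2^{2^{O(p)}n^{O(1)}}$. No deterministic algorithm solves it in time
$2^{2^{o(p)}n^{O(1)}}$, even on stateless B\"uchi games.
\end{thm}

\begin{proof}
The upper bound follows from Lemma~\ref{lm:product} and Theorem~\ref{thm:zs}.

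By the time hierarchy theorem, some language is decidable in time $2^{2^s}$ on inputs of
length $s$, but not in time $O(2^{2^{s/2}})$. By~\cite{CKS81}, an alternating machine
accepts it in space $O(2^s)$. The translation of Appendix~\ref{app:programs} gives
programs of width $N=s+O(1)$. Lemma~\ref{lm:pushdown} turns them into stateless B\"uchi
games with $p=4s+O(1)$ and $n=s^{O(1)}$. An algorithm as in the statement would decide
the language in time $2^{2^{o(s)}}$, a contradiction.
\end{proof}

\begin{rk}
The certificate $\lambda^*$ of~\cite{BRV22} itself becomes large, already with one
counter. Apply Lemma~\ref{lm:counter} to a program that counts through all $2^{2^N}$
total tapes before reaching $\ell_f$. Insert a vertex $(q,s)$ of Adam on each edge from
$(\f{start},s)$ to $(\ell_f,s)$. Then $\lambda^*(q,s)=0$ for exactly one value of $s$,
which is at least $2^{2^N}$. Any nondeterministic finite automaton that reads the stack
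and recognizes these vertices needs that many states, although the game has size
polynomial in $N$.
\end{rk}

\appendix

\section{Proof of Lemma~\ref{lm:nash}}\label{app:nash}

Fix a type $\bc$ and consider the following zero-sum game. In its first phase, Prover
chooses all the moves of $G$. The pointer and the priorities are those of the accepted
rounds of $\Ann(G)$, so she wins an infinite first phase exactly when it has type $\bc$.
Before each move from a vertex whose owner $j$ has $c_j$ odd, Challenger may start the
second phase. From then on, he moves for $j$, Prover moves for all the other players, and
the priorities are $\kappa_j+1$. Since $\bc$ is fixed, the control state only has to store
the pointer or the player $j$. The game therefore has polynomial size, and it is in the
same class as $G$.

If $\bsigma$ is an NE of type $\bc$, then Prover wins by following $\bsigma$. Indeed, a
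play in which Challenger takes over for $j$ is compatible with $\bsigma_{-j}$, and so is
lost by $j$.

Conversely, fix a winning strategy of Prover. Let $\rho$ be the play that it produces when
Challenger never intervenes, which has type $\bc$. Let all players follow $\rho$. If the
play first leaves $\rho$ at a vertex of a player $j$ with $c_j$ odd, then the others follow
Prover's strategy for the second phase started at that point. Elsewhere the profile is
arbitrary. No player who loses $\rho$ can win by deviating, so this is an NE of type $\bc$.
\qed

\section{Proof of Lemma~\ref{lm:programs}}\label{app:programs}

With $O(N)$ locations and in $O(N)$ steps, a deterministic program can increment its
register, decrement it, reset it, or compare it with a constant.

Consider a fixed one-tape Turing machine that uses at most $S$ cells on a given input. Code
each tape symbol by a block of bits of constant length, and take $N\geq\log_2S+O(1)$. The
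program first writes the input, followed by blanks, on $S$ blocks, and resets the register.
It then simulates the machine, using the register as the head position, in $O(N)$ steps per
transition. Its size is polynomial in $N$ and in the length of the input, and it is
deterministic if the machine is.

Taking $S$ exponential in a polynomial of the input length proves the second item. If the
machine also halts within $S$ steps, then the program stops within $O(SN)$ steps. This is
less than $2^N$ for a suitable $N=O(\log S)$, which proves the first item.

For the third item, let $\exp_0(z)=z$ and $\exp_{k+1}(z)=2^{\exp_k(z)}$. We use the following
theorem of Engelfriet~\cite{Eng91}, whose case $k=1$ is due to Chandra, Kozen and
Stockmeyer~\cite{CKS81}. For $k\geq1$ and $S(n)\geq\log n$, the alternating Turing machines
with work space $S(n)$ and an auxiliary stack of order $k-1$ accept exactly the languages
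decidable in deterministic time $\exp_k(O(S(n)))$. Every language in $(k+1)$-$\ExpTime$ is
therefore accepted by such a machine with $S(n)=2^{n^{O(1)}}$.

Copy the input to the work tape, and mark the bottoms of stacks in the usual way, so that the
machine can tell which of its transitions are enabled. Split each step into three parts:
determine the enabled transitions, select one of them by a sequence of binary choices, and
execute it. Universal choices then have no side condition and no effect on the tape or the
stack. The translation above turns this machine into an alternating program of polynomial size
and width, with the same auxiliary stack. \qed

\end{document}
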